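# How Many Variables Can Multitask Marginal Regression Find?

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal regression selects variables in a multitask problem by regressing every output on every variable separately and combining each variable's coefficients into one score. When the tasks share a design with $n$ samples, finite-sample guarantees for joint selection stop at about $n^2$ relevant variables. We show that, for any fixed non-Gaussian coefficient law with exponential tails, a suitable score finds $n^a$ variables for every $a>2$, using polynomially many tasks. We obtain: i) the sharp number of tasks for almost full recovery, at which marginal regression is optimal among all procedures, including the constant, ii) the optimal exponent of the Hamming error, and iii) the sharp threshold for exact recovery, at which the optimal error drops from a power of $n$ to zero.

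## 1 Introduction

Many studies measure a large number of outputs on one small group of subjects. Each output defines a regression task, the tasks share a design, and another task may cost much less than another subject. This makes it natural to ask how far tasks can replace samples in variable selection.

Consider the model

$$\mathbf y_t=\mathbf X\boldsymbol\beta_t+\sigma\boldsymbol\epsilon_t,\qquad \beta_{tj}=\theta_j\xi_{tj},\qquad t=1,\dots,T. \tag{1}$$

The columns $X_1,\dots,X_p$ of $\mathbf X$ are uniform on the unit sphere of $\mathbb R^n$. We take $\theta_j\sim\mathrm{Bernoulli}(\eta)$, $\xi_{tj}\sim\pi$ and $\boldsymbol\epsilon_t\sim\mathcal N(0,I_n)$, with everything independent. The goal is to estimate $S=\{j:\theta_j=1\}$, whose expected size is $s=p\eta$.

Kolar and Liu (2012) compute the marginal coefficients $\widehat\mu_{tj}=X_j'\mathbf y_t$ and rank the variables by a score $\Phi(\{\widehat\mu_{tj}\}_t)$. Their definition allows any scoring function, but they analyze three norms and assume $s\ll n$. We ask what the freedom in $\Phi$ is worth. *How many variables can the best score find, and can a procedure that sees all the data manage with fewer tasks?*

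For a shared design, the largest supports known to us with finite-sample guarantees come from covariance methods (Pal and Vaidyanathan, 2015; Khanna and Murthy, 2017). In particular, Fengler et al. (2021) recover $s\lesssim n^2/\log^2(p/s)$ variables with Gaussian coefficients. Norm scores have an average-case theory (Gribonval et al., 2008), and Ramesh et al. (2019) analyze the $\ell_2$ score for $s>n$ when each task has its own design.

The idea that higher cumulants reveal more sources comes from independent component analysis and array processing (Comon, 1994; Chevalier et al., 2006). Pal and Vaidyanathan (2012) construct arrays whose population cumulants of order $2q$ identify $O(n^{2q})$ sources. Anandkumar et al. (2014) bound the number of samples needed to learn $o(n^2)$ unknown columns. We know of no earlier result that determines the number of tasks needed for selection when $s\gg n^2$.

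Throughout, $\pi$ is fixed and has variance one. Its moment generating function $M$ is finite near zero, and its cumulants are $\kappa_1,\kappa_2,\dots$. As $n\to\infty$,

$$\eta=p^{-v},\qquad s=n^{a+o(1)},\qquad |\log\sigma|=O(\log n),$$

with $0<v<1$ and $a>2$ fixed. If $a$ is an integer, we require $\kappa_a=0$. Procedures may use all of these parameters.

Unless stated otherwise, $\pi$ is not Gaussian. It then has infinitely many nonzero cumulants (Marcinkiewicz, 1939), so we can define

$$\ell=\max\{k<a:\kappa_k\ne0\},\qquad m=\min\{k>a:\kappa_k\ne0\},$$

$$V=\frac sn+\sigma^2,\qquad T_0=\frac{2\,m!\,V^m}{\kappa_m^2}.$$

**Theorem 1.** *Fix $\varepsilon>0$ and let*

$$T_1=T_0\log\frac ps,\qquad T_2=T_0\left(\sqrt{\log\frac p{n^\ell}}+\sqrt{\log\frac s{n^\ell}}\right)^2 .$$

*i) If $T\ge(1+\varepsilon)T_1$, marginal regression with a suitable score has $\mathbb E|\widehat S\triangle S|=o(s)$. If $T\le(1-\varepsilon)T_1$, every procedure has $\mathbb E|\widehat S\triangle S|\ge(1-o(1))s$.*

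*ii) If $T\ge(1+\varepsilon)T_2$, a polynomial-time procedure has $\mathbb P[\widehat S=S]\to1$. If $T\le(1-\varepsilon)T_2$, every procedure has $\mathbb P[\widehat S=S]\to0$.*

So marginal regression finds almost all relevant variables as soon as any method improves on the empty set by a constant factor. Section 2 gives the procedures, Section 3 the lower bounds, and Section 4 some examples. Since tasks can be discarded, Theorem 1 follows from Theorems 2–4, which are proved in the Appendix.

## 2 Marginal Regression with a Cumulant Score

From now on, $T\sim rT_0\log p$ for a fixed $r>0$. Define

$$H_r=p^{1-(v+r)^2/(4r)}=s\,p^{-(r-v)^2/(4r)},$$

$$b=\frac{\ell(1-v)}a,\qquad r^*=\left(\sqrt{1-b}+\sqrt{1-b-v}\right)^2.$$

The thresholds $T_1$ and $T_2$ correspond to $r=v$ and $r=r^*>v$. For $r\ge v$ the function $H_r$ is decreasing, with $H_v=s$ and $H_{r^*}=p^b=n^{\ell+o(1)}$.

Let $\rho_{jk}=X_j'X_k$, and let $\widehat c_k(x)$ be the $k$-th cumulant of the empirical distribution of $\{x'\mathbf y_t\}_t$. Our score and selected set are

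$$\Phi_j=\kappa_m^{-1}\,\widehat c_m(X_j)-s\,\mathbb E\rho_{12}^m,\qquad \widehat S_\Phi=\Big\{j:\Phi_j>\frac{v+r}{2r}\Big\}. \tag{2}$$

Up to a fixed affine map, $\Phi_j$ is the $m$-th sample cumulant of $\{\widehat\mu_{tj}\}_t$.

**Theorem 2.** *If $r>v$, then $\mathbb E|\widehat S_\Phi\triangle S|\le H_r\,p^{o(1)}$.*

If $|S|$ is known, one may keep the $|S|$ highest scores instead. This at most doubles the error, because the two selected sets are nested. The ranking itself uses only $m$ and the sign of $\kappa_m$.

For exact recovery we add a correction based on the lower order $\ell$, in the spirit of iterative hard thresholding (Blumensath and Davies, 2009). Since $\widehat c_\ell$ is a homogeneous polynomial, it extends to $\mathbb C^n$. Let $\zeta$ be a uniform unit vector orthogonal to $X_j$, and set

$$\Psi_j=\kappa_\ell^{-1}\,\mathbb E_\zeta\,\widehat c_\ell(X_j+i\zeta),\qquad K_{jk}=\mathbb E_\zeta\big((X_j+i\zeta)'X_k\big)^\ell. \tag{3}$$

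Both quantities are real and can be computed in polynomial time from the moments of $\zeta$. Start with $\widehat\theta$ equal to the indicator of $\widehat S_\Phi$. Repeat the following update $\lceil\log_2p\rceil+1$ times, simultaneously for all $j$:

$$\widehat\theta_j\leftarrow\mathbb I\Big\{\Psi_j-\sum_{k\ne j}K_{jk}\widehat\theta_k>\tfrac12\Big\}. \tag{4}$$

**Theorem 3.** *If $r>r^*$, the final iterate equals $\theta$ with probability tending to one.*

### 2.1 Comparing Scores of Different Orders

Suppose $\kappa_k\neq0$. Up to an additive constant, $\kappa_k^{-1}\widehat c_k(X_j)$ estimates

$$\theta_j+\sum_{i\ne j}\theta_i\rho_{ij}^k .$$

The sum is interference from the other relevant variables. Its standard deviation is of order $\sqrt{s/n^k}$, whatever the number of tasks. The sampling error is of order $\sqrt{V^k/T}$.

For centered $\pi$, the $\ell_2$ score corresponds to $k=2$, so its interference exceeds the signal once $s\gg n^2$. Raising $k$ lowers the interference and raises the sampling error. The order $m$ is the cheapest one whose interference vanishes. The order $\ell$ is estimated far more accurately, and it becomes useful once all but about $n^\ell$ of the interfering terms can be subtracted.

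## 3 Universal Lower Bound on the Hamming Error

The next theorem applies to every estimator based on $(\mathbf X,\mathbf y_1,\dots,\mathbf y_T)$, with no restriction on computation.

**Theorem 4.** *For every sequence of estimators $\widehat S$, the following claims hold.*

*i) If $r<v$, then $\mathbb E|\widehat S\triangle S|\ge(1-o(1))s$.*

*ii) If $v<r<r^*$, then $\mathbb P\big[|\widehat S\triangle S|\le H_r\,p^{-\varepsilon}\big]\to0$ for every $\varepsilon>0$.*

*iii) If instead $\pi$ is Gaussian, the conclusion of i) holds for every $T\le n^{O(1)}$.*

For $v<r<r^*$ the optimal error is therefore $H_r\,p^{o(1)}$, and marginal regression attains it. As $r$ increases to $r^*$, the exponent of the error decreases to that of $n^\ell$. Beyond $r^*$ the error is zero with high probability.

The usual argument for a Hamming lower bound reveals all coordinates of $\theta$ except one. It cannot give Theorem 4, because the remaining coordinate could then be read from the covariance with $O(V^2\log p)$ tasks. Our proof first hides the cumulants of order at most $\ell$ behind a random perturbation of the noise. Undoing the perturbation takes only $O(n^\ell\log n)$ bits, and that many bits cannot correct substantially more than $n^\ell$ errors.

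### 3.1 Comparing with Orthogonal and Task-Specific Designs

The function $H_r$ is the classical error curve for rare and weak signals (Genovese et al., 2012; Ji and Jin, 2012). The bound of Kolar and Liu (2012), for a different coefficient model, has the same form. Butucea et al. (2023) treat group selection from direct observations. With an orthogonal design, exact recovery begins where $H_r=1$, at $r=(1+\sqrt{1-v})^2$. In model (1) it begins strictly earlier on the curve. Claim i) is an all-or-nothing statement of the kind proved for a single task by Reeves et al. (2019).

Suppose that $\sigma^2\lesssim s/n$ and that $\pi$ is centered and sub-Gaussian. With independent designs across tasks, $O((s/n)^2\log p)$ tasks suffice (Ramesh et al., 2019). Sharing the design raises the requirement to order $(s/n)^m\log p$.

## 4 Examples

Table 1 evaluates the thresholds for three coefficient laws. The entries are computed from Theorem 1, not simulated.

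| Law $\pi$ | Range of $a$ | $(\ell,m)$ | $T_0$ |
|---|---|---|---|
| Exponential | $(2,3)$ | $(2,3)$ | $3V^3$ |
| Exponential | $(3,4)$ | $(3,4)$ | $\frac43V^4$ |
| Uniform on $\pm1$ | $(2,4)$ | $(2,4)$ | $12V^4$ |
| Uniform on $\pm1$ | $(4,6)$ | $(4,6)$ | $\frac{45}8V^6$ |
| $0$ w.p. $\frac23$, $\pm\sqrt3$ w.p. $\frac16$ each | $(2,6)$ | $(2,6)$ | $40V^6$ |

Table 1: Values of $T_0$.

For random signs with $s=n^3$ and $p=n^4$, almost full recovery starts at $r=0.25$ and exact recovery at $r^*\approx1.46$. The curve $H_r$ reaches one only at $r\approx3.48$.

The last row concerns sparsity across tasks, a parameter varied in the simulations of Kolar and Liu (2012). If a relevant variable enters each task with probability $f$, with fixed magnitude and a random sign, then $\kappa_4=1/f-3$. For $2<a<4$, the single value $f=1/3$ requires a factor of order $V^2$ more tasks than any other fixed value.

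## 5 Discussion

With polynomially many tasks, the limit of about $n^2$ variables is specific to Gaussian coefficients. For the other laws considered here, a change of score removes it and makes marginal regression optimal at the threshold for almost full recovery. Our analysis assumes a spherical design and independent coefficients with a known law. It does not cover the critical windows $s=n^{k+o(1)}$ with $\kappa_k\ne0$.

## References

R. Adamczak, A. Litvak, A. Pajor, and N. Tomczak-Jaegermann. Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. *Constr. Approx.*, 2011.

A. Anandkumar, R. Ge, and M. Janzamin. Sample complexity analysis for learning overcomplete latent variable models through tensor methods. *arXiv:1408.0553*, 2014.

T. Blumensath and M. Davies. Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.*, 2009.

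C. Butucea, E. Mammen, M. Ndaoud, and A. Tsybakov. Variable selection, monotone likelihood ratio and group sparsity. *Ann. Statist.*, 2023.

P. Chevalier, A. Ferréol, and L. Albera. High-resolution direction finding from higher order statistics: the 2q-MUSIC algorithm. *IEEE Trans. Signal Process.*, 2006.

P. Comon. Independent component analysis, a new concept? *Signal Processing*, 1994.

A. Fengler, S. Haghighatshoar, P. Jung, and G. Caire. Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver. *IEEE Trans. Inf. Theory*, 2021.

C. Genovese, J. Jin, L. Wasserman, and Z. Yao. A comparison of the lasso and marginal regression. *JMLR*, 2012.

R. Gribonval, H. Rauhut, K. Schnass, and P. Vandergheynst. Atoms of all channels, unite! *J. Fourier Anal. Appl.*, 2008.

D. Haussler, N. Littlestone, and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Inform. and Comput.*, 1994.

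S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

P. Ji and J. Jin. UPS delivers optimal phase diagram in high-dimensional variable selection. *Ann. Statist.*, 2012.

S. Khanna and C. Murthy. On the support recovery of jointly sparse Gaussian sources using sparse Bayesian learning. *arXiv:1703.04930*, 2017.

B. Klartag and S. Sodin. Variations on the Berry–Esseen theorem. *arXiv:1002.3970*, 2010.

M. Kolar and H. Liu. Marginal regression for multitask learning. *AISTATS*, 2012.

J. Marcinkiewicz. Sur une propriété de la loi de Gauss. *Math. Z.*, 1939.

C. Müller. *Spherical Harmonics*. Springer, 1966.

P. Pal and P. P. Vaidyanathan. Multiple level nested array: an efficient geometry for 2qth order cumulant based array processing. *IEEE Trans. Signal Process.*, 2012.

P. Pal and P. P. Vaidyanathan. Pushing the limits of sparse support recovery using correlation information. *IEEE Trans. Signal Process.*, 2015.

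L. Ramesh, C. Murthy, and H. Tyagi. Sample-measurement tradeoff in support recovery under a subgaussian prior. *arXiv:1912.11247*, 2019.

G. Reeves, J. Xu, and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. *COLT*, 2019.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## Appendix

Constants $c,C$ do not depend on $n$. We have $V\ge n^{1+c}$, and $p,V,T$ are polynomially bounded in $n$. An event is *overwhelming* if its complement has probability $O(n^{-q})$ for every $q$. We write $\mathrm{He}_k$ for the monic Hermite polynomials.

We use Gaussian hypercontractivity in two forms (Janson, 1997, Chapter 5).

- A polynomial $f$ of degree $k$ in Gaussian variables satisfies $\|f\|_{L^q}\le C_{k,q}\|f\|_{L^2}$, in any dimension.
- For jointly Gaussian standard vectors $Z_1,Z_2$ with cross-covariance $\rho I$, and any Borel set $E$,

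$$\mathbb P[Z_1\in E,\,Z_2\in E]\le\mathbb P[Z_1\in E]^{2/(1+|\rho|)}. \tag{5}$$

### A.1 Proof of Theorem 2

Given $(\mathbf X,\theta)$, the cumulant of $x'\mathbf y_t$ of order $k\ge2$ is

$$c_k(x)=\kappa_k\sum_j\theta_j(x'X_j)^k+\mathbb I\{k=2\}\sigma^2x'x.$$

Put $\Delta_k=\widehat c_k-c_k$.

**Lemma 1.** *Conditionally on any $(\mathbf X,\theta)$ in an overwhelming event, and uniformly over unit vectors $x$, we have for fixed $k\ge 2$, $q\ge2$ and $z>0$,*

$$\|\Delta_k(x)\|_{L^q}\le C\sqrt{V^k/T},\qquad \mathbb P\big[|\Delta_m(x)|>z|\kappa_m|\big]\le p^{-rz^2+o(1)}.$$

*Proof.* By the matrix Chernoff bound (Tropp, 2012), all eigenvalues of $\sum_j\theta_jX_jX_j'$ lie in $(1\pm n^{-1/4})s/n$, except with probability $2n\exp(-s/(3n^{3/2}))$. Condition on $(\mathbf X,\theta)$ in this event.

The variables $z_t=x'(\mathbf y_t-\mathbb E\mathbf y_t)/\sqrt V$ are i.i.d. with variance $1+o(1)$. For $k\ge3$ their $k$-th cumulant is $O(V^{1-k/2})$. Hence all their moments converge to the standard Gaussian moments, uniformly in $x$.

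A sample cumulant is a fixed polynomial in the sample moments. By Rosenthal's inequality, these deviate from their means by $O(T^{-1/2})$ in every $L^q$. Expanding the polynomial gives

$$V^{-k/2}\Delta_k(x)=T^{-1}\sum_tg(z_t)+R,\qquad \|R\|_{L^q}=O(1/T),$$

where $g$ is a polynomial with $\mathbb Eg(z_t)=0$. The derivative of the log moment generating function at $\mathcal N(0,1)$, toward a point mass at $z$, is $e^{uz-u^2/2}-1$. The coefficients of $g$ therefore converge to those of $\mathrm{He}_k$, and $\operatorname{Var}g(z_t)\to k!$. The first claim follows.

For the second claim, the event $\{|R|\le T^{-3/4},\ \max_t|g(z_t)|\le T^{1/4}\}$ is overwhelming. Truncating $g$ at $T^{1/4}$ changes its mean by less than any power of $1/n$. Bernstein's inequality then gives the bound

$$2\exp\Big(-(1-o(1))\frac{z^2\kappa_m^2T}{2\,m!\,V^m}\Big)=p^{-rz^2+o(1)}.\qquad\square$$

Given $X_j$, the terms of $I_j=\sum_{k\ne j}\theta_k\rho_{jk}^m$ are independent. Rosenthal's inequality gives

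$$\mathbb E|I_j-\mathbb EI_j|^q\le C\big[(s/n^m)^{q/2}+s\,n^{-mq/2}\big].$$

Since $m>a$, we have $\max_j|I_j-s\,\mathbb E\rho_{12}^m|=o(1)$ on an overwhelming event. Together with Lemma 1, this yields, for fixed $z>0$,

$$\mathbb P\big[|\Phi_j-\theta_j|\ge z\,\big|\,\theta_j\big]\le p^{-rz^2+o(1)}. \tag{6}$$

With $\lambda=(v+r)/(2r)\in(0,1)$, the expected error is at most $p^{1-r\lambda^2+o(1)}+s\,p^{-r(1-\lambda)^2+o(1)}$. Both terms equal $H_r\,p^{o(1)}$. $\square$

### A.2 Proof of Theorem 3

By Laplace's integral formula, $K_{jk}$ is the Gegenbauer polynomial of degree $\ell$ evaluated at $\rho_{jk}$, normalized so that $K_{jj}=1$. The addition theorem (Müller, 1966) gives $K_{jk}=\langle\psi_j,\psi_k\rangle$. Here $\psi_j$ lists the values at $X_j$ of an orthonormal basis of spherical harmonics of degree $\ell$, divided by the square root of their number. That number is of order $n^\ell$.

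Hypercontractivity for homogeneous polynomials transfers to the sphere, because a Gaussian vector has independent radius and direction. Thus, for every fixed vector $f$,

$$\|\langle f,\psi_j\rangle\|_{L^q}\le C_q\,n^{-\ell/2}|f|. \tag{7}$$

The next lemma is a discrete analogue of restricted isometry for matrices with independent columns (compare Adamczak et al., 2011).

**Lemma 2.** *Fix $\varepsilon>0$. With probability tending to one, every $d\in\{0,\pm1\}^p$ with $k\le n^{\ell-\varepsilon}$ nonzero entries satisfies*

$$\#\{j:|((K-I)d)_j|\ge1/4\}\le k/2.$$

*Proof.* Put $\lambda_0=n^{-\ell/2+\varepsilon/3}$. Call $j$ *left-bad* for $d$ if $f=\sum_{i<j}d_i\psi_i$ satisfies $|\langle f,\psi_j\rangle|>\lambda_0|f|$. Define *right-bad* in the same way, using $i>j$.

Reveal the columns in order. By (7) with $q$ large, each index is left-bad with conditional probability at most $p^{-13}$. If $d$ has $k\ge1$ nonzero entries, the probability of more than $k/4$ left-bad indices is thus at most $p^{-12(\lfloor k/4\rfloor+1)}\le p^{-3k}$. The same holds on the right. There are at most $(2p)^k$ such vectors. So, with probability tending to one, every $d$ has at most $k/4$ bad indices of each kind. Assume this event.

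Let $R_k$ and $B_k$ be the maxima of

$$\Big|\sum_id_i\psi_i\Big|\qquad\text{and}\qquad\Big|\sum_{i<j}d_i\tilde d_jK_{ij}\Big|$$

over $d,\tilde d\in\{0,\pm1\}^p$ with at most $k$ nonzero entries each. In the second sum, first erase the entries of $\tilde d$ that are not left-bad for $d$. Then erase the entries of $d$ that are not right-bad for the new $\tilde d$. Each step changes the sum by at most $k\lambda_0R_k$. Hence

$$B_k\le2k\lambda_0R_k+B_{\lfloor k/4\rfloor},\qquad\text{and so}\qquad B_k\le3k\lambda_0R_k.$$

Also $R_k^2\le k+2B_k$. For $k\le n^{\ell-\varepsilon}$ this gives $R_k\le\sqrt k+6k\lambda_0\le2\sqrt k$. An index that is neither left-bad nor right-bad therefore has $|((K-I)d)_j|\le4\lambda_0\sqrt k\le4n^{-\varepsilon/6}$. $\square$

Since $(X_j+i\zeta)'(X_j+i\zeta)=0$, definition (3) gives

$$\Psi_j=(K\theta)_j+e_j,\qquad e_j=\kappa_\ell^{-1}\mathbb E_\zeta\,\Delta_\ell(X_j+i\zeta).$$

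By Lagrange interpolation, $\Delta_\ell(X_j+i\zeta)$ is a fixed linear combination of the values $\Delta_\ell(X_j+z\zeta)$ for $z=0,\dots,\ell$. Lemma 1 bounds every conditional $L^q$ norm of $e_j$ by $C\sqrt{V^\ell/T}\le CV^{-1/2}$. So $\max_j|e_j|\le1/4$ on an overwhelming event.

The statistic in (4) equals $\theta_j+((K-I)(\theta-\widehat\theta))_j+e_j$. If $r>r^*$, Theorem 2 and Markov's inequality show that, for some $\varepsilon>0$, the initial error is at most $n^{\ell-\varepsilon}$ with probability tending to one. By Lemma 2, each update then at least halves the number of errors. $\square$

### A.3 Nearly Gaussian Noise

Fix a large integer $D\ge m$, on which constants may now depend. We use two terms.

- A quantity is *small* if it is $O(n^{-c})$ with $c>0$ independent of $D$.
- A quantity is *negligible* if it is $O(n^{-c_D})$ with $c_D\to\infty$ as $D\to\infty$.

A negligible quantity stays negligible when multiplied by $T$ or $p$. We write $\mu\approx\nu$ when the total variation norm of $\mu-\nu$ is negligible. All polynomials below have real coefficients and degree bounded in terms of $D$.

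Let $Z=G+i\tilde G$, where $G,\tilde G$ are independent $\mathcal N(0,I_n)$. For $P(u)=\sum_k\langle A_k,u^{\otimes k}\rangle$ with symmetric tensors $A_k$, we use the Fock norm

$$\|P\|^2=\mathbb E|P(Z/\sqrt V)|^2=\sum_kk!\,(2/V)^k|A_k|^2, \tag{8}$$

where $|A_k|$ is the Frobenius norm. Hypercontractivity gives $\|PQ\|\le C\|P\|\|Q\|$.

For $\tau\asymp V$, let $\gamma_\tau=\mathcal N(0,\tau I_n)$, and define the signed measure $\gamma_\tau[P]=P(-\nabla)\gamma_\tau$. It has total mass $P(0)$, and

$$\gamma_\tau[P]*\gamma_{\tilde\tau}[Q]=\gamma_{\tau+\tilde\tau}[PQ].$$

Its density with respect to $\gamma_\tau$, at the point $\sqrt\tau\,y$, is $\mathbb EP((y+i\tilde G)/\sqrt\tau)$. Its total variation norm is therefore at most $C\|P\|$. For every $q\ge1$, its negative part has mass at most $\mathbb E|P(Z/\sqrt\tau)-1|^q\le C_q\|P-1\|^q$.

For $A(0)=0$, put $\exp_DA=\sum_{k\le D}A^k/k!$. Let $\Gamma_\tau(A)$ be the positive part of $\gamma_\tau[\exp_DA]$, normalized to a probability measure. If $\|A\|$ and $\|B\|$ are small, then $\|\exp_DA-1\|$ is small and $\|\exp_DA\cdot\exp_DB-\exp_D(A+B)\|$ is negligible. Consequently,

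$$\Gamma_\tau(A)\approx\gamma_\tau[\exp_DA],\qquad \Gamma_\tau(A)*\Gamma_{\tilde\tau}(B)\approx\Gamma_{\tau+\tilde\tau}(A+B). \tag{9}$$

The next lemma is an Edgeworth expansion in growing dimension. We average transforms over random directions, as Klartag and Sodin (2010) do in dimension one.

**Lemma 3.** *Let $s/2\le N\le2s$ and $\tau=N/n+\sigma^2$. Let $\mu$ be the law of $\sum_{j\le N}(\xi_j-\kappa_1)X_j+\sigma\boldsymbol\epsilon$ given the columns. With probability $1-o(1)$, uniformly in $N$, there is a polynomial $A$ with $A(0)=0$ and $\|A\|$ small such that $\mu\approx\Gamma_\tau(A)$.*

*Proof.* Assume $\kappa_1=0$. Put $U=Z/\sqrt\tau$ and

$$\mathcal M(u)=e^{\sigma^2u'u/2}\prod_{j\le N}M(u'X_j),\qquad F(u)=\mathcal M(u)\,e^{-\tau u'u/2}.$$

For $|y|^2\le2n$, Fourier inversion of the exponentially tilted density gives

$$\frac{d\mu}{d\gamma_\tau}(\sqrt\tau\,y)=\mathbb EF\big((y+i\tilde G)/\sqrt\tau\big). \tag{10}$$

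Split the event $\{|G|^2\le2n\}$ into $\mathcal B_1$, where $|\tilde G|^2\le n\log^2n$, and the remainder $\mathcal B_2$.

*The polynomial.* On $\mathcal B_1$, $|U|$ is small and $F(U)=e^{\Lambda(U)}$, where

$$\Lambda(u)=\sum_j\log M(u'X_j)-\frac N{2n}\,u'u.$$

Let $A$ be the Taylor polynomial of $\Lambda$ of degree $D$. On $\mathcal B_1$, the difference $|\Lambda(U)-A(U)|\le CN|U|^{D+1}$ is negligible.

The quadratic tensor of $A$ is $\frac12\sum_j(X_jX_j'-I/n)$. Also $\mathbb E\rho_{12}^3=0$, $|\mathbb E\rho_{12}^k|\le3/n^2$ for $k\ge4$, and $N\le2nV$. Thus (8) gives

$$\mathbb E_X\|A\|^2\le C\Big(\frac N{V^2}+\frac{N^2}{n^2V^4}\Big)\le\frac{Cn}V.$$

So $\|A\|\le(n/V)^{1/4}$ with probability $1-o(1)$.

*The region $\mathcal B_1$.* For $u$ in this region, $|F(u)|^2=\prod_je^{\chi_j}$ with $\chi_j=\operatorname{Re}[2\log M(u'X_j)-u'u/n]$ and $|\chi_j|\le1$. The quadratic and cubic terms of $\chi_j$ have mean zero, so $|\mathbb E_X\chi_j|+\mathbb E_X\chi_j^2\le C|u|^4/n^2$. Hence

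$$\mathbb E_X|F(u)|^2\le\exp(CNV^{-2}\log^4n)\le2.$$

By Markov's inequality, $\mathbb E[|F(U)|^2;\mathcal B_1]\le n$ with probability $1-o(1)$. On $\mathcal B_1$, Taylor's theorem gives

$$|F-\exp_DA|\le C(1+|F|)\big(|A|^{D+1}+|\Lambda-A|\big).$$

By Cauchy–Schwarz and hypercontractivity, $\mathbb E[|F-\exp_DA|(U);\mathcal B_1]$ is negligible.

*The region $\mathcal B_2$.* For independent $\xi,\tilde\xi\sim\pi$,

$$|M(\alpha+i\beta)|^2=M(\alpha)^2-\mathbb E\big[e^{\alpha(\xi+\tilde\xi)}\big(1-\cos(\beta(\xi-\tilde\xi))\big)\big].$$

Restrict the last expectation to an event of positive probability on which $|\xi|,|\tilde\xi|\le C$ and $|\xi-\tilde\xi|\ge c$. A coordinate of $\sqrt nX_1$ has a density bounded below on $[-1,1]$, so $\mathbb E[1-\cos(\omega'X_1)]\ge c\min(|\omega|^2/n,1)$. For $|x|^2\le2n/\tau$ it follows that

$$\mathbb E_X|M((x+i\omega)'X_1)|^2\le1+C|x|^2/n-c\min(|\omega|^2/n,1).$$

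By independence of the columns,

$$\mathbb E_X|\mathcal M(x+i\omega)|\le\exp\big(Cn-cN\min(|\omega|^2/n,1)-\sigma^2|\omega|^2/2\big).$$

Now use $|F(U)|e^{-|\tilde G|^2/2}\le|\mathcal M(U)|$, with $\omega=\tilde G/\sqrt\tau$. Integrating separately over $|\omega|^2\le n$ and $|\omega|^2>n$ gives

$$\mathbb E_X\mathbb E[|F(U)|;\mathcal B_2]\le e^{Cn}\Big(e^{-cn\log^2n}+e^{-cN}(\tau/\sigma^2)^{n/2}\Big)\le e^{-n}.$$

So this contribution is negligible with probability $1-o(1)$.

*Conclusion.* Since $\mathbb P[\mathcal B_1^c]\le e^{-cn}$, Cauchy–Schwarz shows that $\mathbb E[|\exp_DA(U)|;\mathcal B_1^c]$ is negligible. By (10), $\mu$ and $\gamma_\tau[\exp_DA]$ differ negligibly on the ball of radius $\sqrt{2n\tau}$. The second measure has negligible variation outside the ball. Both have total mass one, so the same is true of $\mu$. Now apply (9). $\square$

### A.4 An Experiment with Hidden Low-Order Cumulants

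Fix $\delta\in(0,1/8)$. Let $J=\{1,\dots,\lfloor\delta p\rfloor\}$, $V_k=(1-k\delta)V$ and $r_\delta=r/(1-4\delta)^m$.

**Step 1: Gaussian noise.** Reveal $\theta_{J^c}$, and condition on it and on the columns outside $J$. With probability $1-o(1)$, Lemma 3 applies to the relevant variables outside $J$, with $\tau\ge(1-\delta-o(1))V$. By (9),

$$\Gamma_\tau(A)\approx\Gamma_{\tau-V_2}(A)*\gamma_{V_2}.$$

The first factor and the mean shift are known. So, up to negligible error, the data can be simulated from the experiment

$$\mathcal E:\qquad \mathbf y_t\overset{iid}\sim\pi_\theta*\gamma_{V_2}.$$

Here and below, $\theta$ and $X$ are restricted to $J$, $X$ is observed, and $\pi_\theta$ is the law of $\sum_{j\in J}\theta_j\xi_jX_j$.

**Step 2: the perturbation.** Let $\mathcal W$ be the space of polynomials $\sum_{k=1}^\ell\langle A_k,u^{\otimes k}\rangle$, with the Euclidean norm $|\cdot|^2=\sum_k|A_k|^2$. Its dimension is $O(n^\ell)$. Put

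$$w(z)=\sum_{k=1}^\ell\frac{\kappa_kz^k}{k!},\qquad w_j(u)=w(u'X_j)\in\mathcal W.$$

Then $|w_j|=O(1)$ and $\|w_j\|=O(V^{-1/2})$. Call $A\in\mathcal W$ *typical* if

$$\|A\|\le(n/V)^{1/4}\qquad\text{and}\qquad\max_j|\langle A,w_j\rangle|\le(\log p)^{2/3}.$$

Let $W$ be an independent standard Gaussian element of $\mathcal W$. By (8) and Gaussian tail bounds, $W$ and all $W+w_j$ are typical on an overwhelming event.

Draw $Y^\circ=(\mathbf y_t^\circ)_{t\le T}$ i.i.d. from $\pi_\theta*\Gamma_{V_3}(W)$. Define

$$W^*=W+\sum_j\theta_jw_j,\qquad O=(X,W^*,Y^\circ,\Xi),$$

where $\Xi$ is an independent random seed.

Let $\overline W$ be obtained from $W$ by clipping its coordinates to $[-n,n]$ and rounding them to multiples of $n^{-D}$. It takes at most $\exp(Cn^\ell\log n)$ values. By (9), adding independent $\Gamma_{\delta V}(-\overline W)$ noise to each $\mathbf y_t^\circ$ reproduces $\mathcal E$, jointly with $\theta$, up to negligible error. Up to this error, every randomized estimator in $\mathcal E$ is thus a function $\widehat\theta(O,\overline W)$.

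**Step 3: neighboring supports.** Condition on $(X,W^*)$, and let $\Pi$ be the conditional law of $\theta$. Write $W_\theta=W^*-\sum_k\theta_kw_k$. Given also $\theta$, the law of $Y^\circ$ is

$$P_\theta=\big(\pi_\theta*\Gamma_{V_3}(W_\theta)\big)^{\otimes T}.$$

Suppose that $W_\theta$ is typical and $\theta_j=0$, and let $\mathbf e_j$ be the $j$-th unit vector. Then

$$\alpha_j:=\frac{\Pi(\theta+\mathbf e_j)}{\Pi(\theta)}=\frac\eta{1-\eta}\,e^{\langle W_\theta,w_j\rangle-|w_j|^2/2}=p^{-v+o(1)}. \tag{11}$$

Put $\nu=\pi_\theta*\Gamma_{\delta V}(W_\theta)$. By (9), up to negligible error, one task has law $\nu*\gamma_{V_4}$ under $\theta$ and law $\nu*\pi_{\mathbf e_j}*\gamma_{V_4}[\exp_D(-w_j)]$ under $\theta+\mathbf e_j$.

Let $M_D$ be the Taylor polynomial of $M$ of degree $D$. Expanding a translated Gaussian density in $L^1$ gives $\pi_{\mathbf e_j}*\gamma_{V_4/2}\approx\gamma_{V_4/2}[M_D(u'X_j)]$, with error $O(V^{-(D+1)/2})$. Therefore

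$$\pi_{\mathbf e_j}*\gamma_{V_4}[\exp_D(-w_j)]\approx\gamma_{V_4}[Q(u'X_j)],\qquad Q=M_D\cdot\exp_D(-w).$$

The cumulants of orders strictly between $\ell$ and $m$ vanish. Hence $Q(z)=1+\sum_{k\ge m}q_kz^k$ with $q_m=\kappa_m/m!$. The density of the last measure with respect to $\gamma_{V_4}$, at $\sqrt{V_4}\,y$, is $1+h_0(X_j'y)$, where

$$h_0=\sum_{k\ge m}q_kV_4^{-k/2}\,\mathrm{He}_k.$$

Set $h_0$ to zero outside $[-\log n,\log n]$, subtract the resulting Gaussian mean, and call the result $h$. This is a negligible change in $L^2$. Under $\mathcal N(0,1)$,

$$\mathbb Eh=0,\qquad \|h\|_\infty\to0,\qquad T\,\mathbb Eh^2=(2r_\delta+o(1))\log p.$$

Let $\mathbb G$ be the law of i.i.d. vectors $G_1,\dots,G_T\sim\mathcal N(0,I_n)$, and put $L_j=\prod_t(1+h(X_j'G_t))$. Let $\mathcal K$ be the Markov kernel that multiplies each $G_t$ by $\sqrt{V_4}$ and adds independent noise of law $\nu$. We have shown that

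$$P_\theta\approx\mathcal K\mathbb G,\qquad P_{\theta+\mathbf e_j}\approx\mathcal K(L_j\mathbb G). \tag{12}$$

The kernel $\mathcal K$ is the same for all $j$ with $\theta_j=0$.

For every real $z$,

$$\log\mathbb E_{\mathbb G}L_j^z=T\log\mathbb E(1+h)^z=\big(r_\delta z(z-1)+o(1)\big)\log p.$$

The Legendre transform of $r_\delta z(z-1)$ is $(x+r_\delta)^2/(4r_\delta)$. The Gärtner–Ellis theorem gives

$$q_*:=\mathbb G[L_j>p^{v+\delta}]=p^{-(v+\delta+r_\delta)^2/(4r_\delta)+o(1)}. \tag{13}$$

Chernoff bounds with $z$ near one give

$$\log L_j/\log p\to r_\delta\quad\text{in probability under }L_j\mathbb G. \tag{14}$$

### A.5 Proof of Theorem 4, Claim ii)

We use an edge count on the cube, similar to the one-inclusion argument of Haussler et al. (1994).

**Lemma 4.** *For a probability measure $\mu$ on $\{0,1\}^J$ and a nonempty set $\mathcal L\subseteq\{0,1\}^J$,*

$$\sum_{\theta\in\mathcal L}\ \sum_{j:\theta_j=0}\min\{\mu(\theta),\mu(\theta+\mathbf e_j)\}\le\log_2\big((p+1)|\mathcal L|\big).$$

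*Proof.* Every nonempty subset $E$ of the cube has a vertex with at most $\log_2|E|$ neighbors in $E$. To see this, split $E$ along a nonconstant coordinate and apply induction to the smaller part.

The sum runs over distinct edges inside the set formed by $\mathcal L$ and its neighbors. This set has at most $(p+1)|\mathcal L|$ vertices. Remove its vertices one at a time, always choosing one of least remaining degree. Charge each edge to the endpoint removed first. The charge at $\theta$ is at most $\mu(\theta)\log_2((p+1)|\mathcal L|)$. $\square$

Put $k=H_r\,p^{-\varepsilon}$. Since $v<r<r^*$, we may decrease $\varepsilon$ so that $k\ge n^\ell$. By (13), we can choose $\delta$ so that $pq_*\ge k\,p^{\varepsilon/2}$ for large $n$.

Given an estimator, let $\mathcal L(O)$ consist of all vectors within Hamming distance $k$ of $\widehat\theta(O,\overline w)$, for some possible value $\overline w$ of $\overline W$. Then $\log|\mathcal L(O)|\le Ck\log n$. By Steps 1 and 2, it suffices to show that $\mathbb P[\theta\in\mathcal L(O)]\to0$, uniformly over estimators.

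Apply Lemma 4 to the posterior of $\theta$ given $O$, and take expectations:

$$\mathbb E_{X,W^*,\Xi}\sum_\theta\Pi(\theta)\sum_{j:\theta_j=0}\int\mathbb I\{\theta\in\mathcal L(O)\}\min(dP_\theta,\alpha_j\,dP_{\theta+\mathbf e_j})\le Ck\log n.$$

For typical $W_\theta$, use (12) and the inequality

$$\min\big(\mathcal K\mathbb G,\ \alpha_j\mathcal K(L_j\mathbb G)\big)\ge\mathcal K\big(\min(1,\alpha_jL_j)\,\mathbb G\big).$$

Generate $Y^\circ$ through $\mathcal K$ from $(G_t)\sim\mathbb G$, drawn independently of $(X,\theta,W,\Xi)$. This changes the law of $(\theta,O)$ negligibly. Let

$$N_*=\#\{j\in J:\theta_j=0,\ L_j>p^{v+\delta}\}.$$

By (11), when $W$ is typical every index counted by $N_*$ has $\alpha_jL_j\ge1$. Hence

$$\mathbb E\big[N_*\,\mathbb I\{\theta\in\mathcal L(O),\ W\text{ typical}\}\big]\le Ck\log n. \tag{15}$$

With probability tending to one, $\theta$ has $(\delta+o(1))p$ zeros and $\max_{i\ne j}|\rho_{ij}|\le n^{-1/3}$. Condition on such $(X,\theta)$. The vectors $(X_i'G_t)_t$ and $(X_j'G_t)_t$ have cross-covariance $\rho_{ij}I$. By (5), the probability that both $L_i$ and $L_j$ exceed $p^{v+\delta}$ is at most

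$$q_*^{2/(1+n^{-1/3})}=(1+o(1))\,q_*^2.$$

Since $pq_*\to\infty$, Chebyshev's inequality gives $N_*\ge\delta pq_*/2$ with probability tending to one. Now (15) yields

$$\mathbb P[\theta\in\mathcal L(O)]\le o(1)+\frac{Ck\log n}{pq_*}\to0.\qquad\square$$

### A.6 Proof of Theorem 4, Claims i) and iii)

Write $\mathrm{Ent}$ for Shannon entropy. A negligible change in a joint law changes the conditional entropy of at most $p$ bits negligibly.

Let $r<v$, and choose $\delta$ so that $r_\delta<v$. Exchangeability, Step 2 and the chain rule give

$$\begin{aligned}|J|\,\mathrm{Ent}(\theta_1\mid\mathcal E)&\ge\mathrm{Ent}(\theta\mid\mathcal E)\ge\mathrm{Ent}(\theta\mid O,\overline W)-o(1)\\&\ge\sum_{j\in J}\mathrm{Ent}(\theta_j\mid\theta_{-j},O)-Cn^\ell\log n.\end{aligned}$$

Condition on $(\theta_{-j},X,W^*)$, and apply Step 3 to the vector whose $j$-th entry is zero. When $\theta_j=1$, the corresponding perturbation is $W+w_j$, which is typical on an overwhelming event.

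By (12) and data processing, replacing $Y^\circ$ with $(G_t)$ can only lower the entropy, up to negligible error. The posterior odds of $\theta_j=1$ are then $\alpha_jL_j$. Keep only the contribution of $\theta_j=1$, on which the logarithmic loss is $\log(1+1/(\alpha_jL_j))$. By (11) and (14),

$$\mathrm{Ent}(\theta_j\mid\theta_{-j},O)\ge\eta\,(v-r_\delta-o(1))\log p.$$

We have $n^\ell\log n=o(s)$, and $\delta$ can be arbitrarily small. Step 1 therefore gives, in the original model,

$$\mathrm{Ent}(\theta_1\mid\text{data})\ge\eta\,(v-r-o(1))\log p. \tag{16}$$

Let $\widehat\theta_1$ be the Bayes rule for $\theta_1$, and write its error probability as $x_n\eta$, where $x_n\le1$. By symmetry, the optimal expected Hamming error is $x_ns$. Fix $z\in(0,1)$, and partition the sample space into

$$E_1=\{\widehat\theta_1=1\},\qquad E_2=\{\widehat\theta_1=0,\ \Phi_1>z\},\qquad E_3=\{\widehat\theta_1=0,\ \Phi_1\le z\}.$$

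Put $b_i=\mathbb P[E_i,\ \theta_1=1]$. The binary entropy of $x$ is at most $x\log(e/x)$, and $b_i\log(e\eta/b_i)\le\eta$. Hence

$$\mathrm{Ent}(\theta_1\mid\text{data})\le\sum_ib_i\log\frac{e\,\mathbb P[E_i]}{b_i}\le3\eta+\sum_ib_i\log\frac{\mathbb P[E_i]}\eta.$$

Here $\mathbb P[E_1]\le2\eta$ and $b_2\le x_n\eta$. By (6), $\mathbb P[E_2]\le p^{-rz^2+o(1)}$ and $b_3=o(\eta)$. So the right side is at most

$$\eta\,\big(x_n(v-rz^2)+o(1)\big)\log p.$$

Comparison with (16) gives $\liminf x_n\ge(v-r)/(v-rz^2)$. Letting $z\uparrow1$ proves claim i).

For claim iii), repeat Section A.4 with $\ell=2$. Now $M=e^w$, so $Q(z)=1+O(z^{D+1})$ and $h_0$ is negligible in $L^2$. For any polynomially bounded $T$, (12) then holds with $L_j=1$, and (16) holds with $r=0$. The two-set partition $\{\widehat\theta_1=1\}$, $\{\widehat\theta_1=0\}$ bounds the same entropy above by $\eta(x_nv+o(1))\log p$. Hence $x_n\to1$. $\square$
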